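# On the domain of convergence of asynchronous Newton-iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [12] M. Pott introduced asynchronous Newton-iterative methods for $F(x)=0$, in which the inner iteration, the values of $F$ and its partial derivatives use independently delayed data. He proved convergence near a regular root. We ask from which initial vectors these methods converge under every schedule. For a fixed splitting matrix whose iteration matrix $T$ at the initial vector satisfies $\rho(|T|)<1$, we answer in terms of a componentwise Kantorovich number $h$. If $h<1/4$, every admissible schedule converges. Unlike Kantorovich's theorem, this has a converse for individual systems. If $F$ is quadratic, $T$ is irreducible and the Jacobian is evaluated entrywise, then $h>2$ implies that some schedule with bounded delays produces unbounded iterates. Both constants are best possible. Under the same assumptions at a root, we determine its domain of attraction up to a factor 5. For polynomial systems, with the ordinary Jacobian and a damped inner iteration, the converse holds with a constant depending only on the degree. For a nonlinear diffusion problem with mesh width $\delta$, the radius of convergence has the exact order $\delta^2$, although for Newton's method alone, and for asynchronous relaxation alone, a mesh-independent set of initial vectors leads to convergence.

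**Key words:** Asynchronous iterations, Newton-iterative methods, Kantorovich theorem, domain of attraction.

**AMS(MOS) subject classification.** 65H10, 65J15, 65Y05.

## 1 Introduction

For linear systems, Chazan and Miranker [7] found a condition for asynchronous convergence that is both sufficient and necessary. For nonlinear systems, Baudet [3], El Tarazi [9] and Bertsekas [5] gave sufficient conditions; see the survey [10]. For nonlinear multisplitting, Newton-iterative and domain decomposition methods there are local convergence theorems [2], [12], [6]. Pott's estimates in [12], Theorem 3.2, contain powers of the dimension, and he points out that they are rough.

We want to know how large the set of safe initial vectors really is. We mean this for each given system, not only for the worst member of a class, so we also need a necessary condition. For finite state spaces, Üresin and Dubois [15] showed that an abstract condition on nested product sets is necessary. We know of no quantitative counterpart for Newton-type methods.

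Inequalities and absolute values of vectors and matrices are meant componentwise. Every $1\times1$ matrix counts as irreducible.

**Definition 1.1** Let $G:D^q\subset(\mathbb R^n)^q\to\mathbb R^n$ and $x(0)\in D$. A *schedule* consists of sets $\mathcal I_j\subset\{1,\dots,n\}$ and integers $0\le s^l_k(j)\le j$, where $j\in\mathbb N_0$, $k=1,\dots,n$, $l=1,\dots,q$. Its *asynchronous iteration* is

$$x_i(j+1):=\begin{cases}x_i(j),& i\notin\mathcal I_j,\\ G_i(x^1_j,\dots,x^q_j),& i\in\mathcal I_j,\end{cases}\qquad (x^l_j)_k:=x_k(s^l_k(j)).\tag{1}$$

**Definition 1.2** A schedule is *admissible* if every $i$ lies in infinitely many $\mathcal I_j$ and all $s^l_k(j)$ tend to infinity. It is *regulated* if there is an $s$ such that $j-s^l_k(j)\le s$ and $\mathcal I_j\cup\dots\cup\mathcal I_{j+s}=\{1,\dots,n\}$ for all $j,k,l$.

As in [7] and [12], the sequences $s^l_k(j)$ need not be monotone. The linear result of [7] is the following.

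**Theorem 1.3** *Let $G(x)=Tx+c$ with $I-T$ regular. The iteration (1) converges to the fixed point for all initial vectors and all regulated schedules if and only if $\rho(|T|)<1$.*

Our necessary conditions come from considering all schedules at once.

**Definition 1.4** Let $D=\mathbb R^n$ and let $G$ be continuous. For fixed $x(0)$, let $R_k$ be the set of all numbers $x_k(j)$ that occur under any schedule. We call $R:=R_1\times\dots\times R_n$ the *reachable set*. If $R$ is bounded, its *hull* is $\prod_k[\inf R_k,\sup R_k]$, and its *width* is the vector with components $\sup R_k-\inf R_k$.

The closure $\overline R$ is again a product set, so it contains all vertices of the hull.

**Lemma 1.5** *Any finitely many numbers from $R_1,\dots,R_n$ occur, in their respective components, in one finite initial piece of one iteration. Moreover $G(R^q)\subset R$ and $G(\overline R^{\,q})\subset\overline R$.*

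**Proof:** Two finite computations starting at $x(0)$ can be run one after the other, because (1) allows the second to read $x(0)$ and its own earlier results. This proves the first assertion. For arguments in $R$, we first produce their $nq$ components and then apply $G$. The last inclusion follows by continuity. □

## 2 Jacobian approximations, curvature bounds and the Kantorovich number

Let $F:D\subset\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We use the approximations of [12], §2, without discretization parameters.

**Definition 2.1** A *Jacobian approximation* is a continuous map $J:D^m\to L(\mathbb R^n)$ with $J(x,\dots,x)=F'(x)$. We write its argument as $W=(w^1,\dots,w^m)$.

**Example 1:** The *ordinary Jacobian* is $J=F'$, with $m=1$. The *entrywise Jacobian* of [12], (29), has $m=n^2$ and evaluates each partial derivative at its own point:

$$J(W)_{ik}:=\partial_kF_i(w^{ik}).\tag{2}$$

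Now fix a regular matrix $B$, for instance the diagonal of $F'(x(0))$, and put

$$T(x):=I-B^{-1}F'(x),\qquad T:=T(x(0)).$$

For $u\ge0$ we denote the box $\{x:|x-c|\le u\}$ by $\langle c,u\rangle$.

**Definition 2.2** A vector $\varphi\ge0$ is a *curvature bound* on $\langle c,u\rangle\subset D$ if

$$\big|B^{-1}(J(W)-F'(x))\big|\,u\le t\,\varphi\tag{3}$$

for all $t\ge0$ and all $x,w^1,\dots,w^m\in\langle c,u\rangle$ with $|w^l-x|\le tu$, $l=1,\dots,m$.

**Definition 2.3** Let $\rho(|T|)<1$, so that $F'(x(0))$ is regular. Put

$$\Delta:=-F'(x(0))^{-1}F(x(0)),\qquad z:=x(0)+\Delta .$$

The *Kantorovich number* $h\in[0,\infty]$ of $x(0)$ is the infimum of all $\theta>0$ for which there is a vector $u\ge|\Delta|$ such that $\theta\,(I-|T|)\,u$ is a curvature bound on $\langle z,u\rangle$.

**Example 2:** Let $J=F'$ and $B=F'(x(0))$, so that $T=0$. Let $\|\cdot\|$ be the maximum norm with weight vector $v>0$, and put $u=\|\Delta\|v$. If $B^{-1}F'$ has Lipschitz constant $L$ on $\langle z,u\rangle$, then $h\le L\|\Delta\|$. This is the quantity that Kantorovich's theorem, in its affine invariant form, requires to be at most $1/2$ (compare [11], §12.6).

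**Example 3:** Let $F$ be *quadratic*, that is, a polynomial map of degree exactly 2, and let $J$ be ordinary or entrywise. Then $J(W)-F'(c)$ is a linear function of the differences $w^l-c$. Hence the least curvature bound on $\langle c,u\rangle$ does not depend on $c$. It is

$$\Phi_i(u)=\max_{W,\,b}\big(B^{-1}(J(W)-F'(c))\,b\big)_i ,\tag{4}$$

where the $w^l$ run through the vertices of $\langle c,u\rangle$ and $|b|=u$. We have $\Phi(tu)=t^2\Phi(u)$ for $t\ge0$.

For the entrywise Jacobian, the expression in (4) is

$$\sum_{r,k,l}(B^{-1})_{ir}\,\partial_k\partial_lF_r\,(w^{rk}_l-c_l)\,b_k ,$$

and the sign of each term can be chosen separately through $W$. So the maximum is attained for *every* $b$ with $|b|=u$, and

$$\Phi_i(u)=\sum_{r,k,l}|(B^{-1})_{ir}|\,|\partial_k\partial_lF_r|\,u_ku_l .\tag{5}$$

## 3 Main results

A sequential Newton-iterative method [14] applies a linear iteration to the linearization of $F$ at the last outer iterate. Dennis [8] showed that Kantorovich's condition still suffices for Newton's method if the Jacobian is renewed only occasionally. In the method of [12], the Jacobian may also be newer than the function value. For a fixed splitting matrix, the method reads as follows.

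**Algorithm: Asynchronous Newton-iterative method**

Perform (1) with $q=m+2$ and

$$G(x,y,W):=x-B^{-1}\big(F(y)+J(W)(x-y)\big).\tag{6}$$

Expansion at a point $c$ gives

$$G(x,y,W)=c-B^{-1}F(c)+T(c)(x-c)+N_c(y)+M_c(W)(x-y),\tag{7}$$

where

$$N_c(y):=-B^{-1}\big(F(y)-F(c)-F'(c)(y-c)\big),\qquad M_c(W):=-B^{-1}\big(J(W)-F'(c)\big).$$

If $\varphi$ is a curvature bound on $\langle c,u\rangle$ and all arguments lie in this box, then (3) and the integral form of the remainder give

$$|N_c(y)|\le\tfrac12\varphi,\qquad |M_c(W)(x-y)|\le2\varphi .\tag{8}$$

In the situation of Definition 2.3, with $W_0:=(x(0),\dots,x(0))$, formula (7) yields

$$G(x,y,W_0)=z+T(x-z)+N_{x(0)}(y).\tag{9}$$

**Theorem 3.1** *Let $J$ be any Jacobian approximation, $\rho(|T|)<1$ and $h<1/4$. Choose $\theta<1/4$ and $u$ as in Definition 2.3. Then $F$ has exactly one root $\xi$ in $X:=\langle z,u\rangle$. The iterates of every schedule stay in $X$, and those of every admissible schedule converge to $\xi$.*

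**Proof:** Put $\varphi:=\theta(I-|T|)u$. We have $x(0)\in X$ and $-B^{-1}F(z)=N_{x(0)}(z)$. Thus (3) gives

$$|B^{-1}F(z)|\le\tfrac12\varphi,\qquad |T(z)-T|\,u\le\varphi .$$

By (7) and (8) with $c=z$, all arguments in $X$ satisfy

$$|G(x,y,W)-z|\le|T|u+4\varphi\le u .\tag{10}$$

So the iterates stay in $X$. Also $x\mapsto x-B^{-1}F(x)$ maps $X$ into itself, and Brouwer's theorem provides a root.

Let $\xi$ be any root in $X$. Then

$$G(x,y,W)-\xi=\big(T+M_{x(0)}(W)\big)(x-\xi)+\int_0^1B^{-1}\big(J(W)-F'(\xi+t(y-\xi))\big)(y-\xi)\,dt .$$

Any two points of $X$ differ by at most $2u$. Hence, for arguments in $X$ with $|x-\xi|\le\lambda u$ and $|y-\xi|\le\lambda u$,

$$|G(x,y,W)-\xi|\le|T|\,|x-\xi|+4\lambda\varphi .\tag{11}$$

For an admissible schedule put $e_i:=\limsup_j|x_i(j)-\xi_i|$, and let $\lambda\in[0,2]$ be minimal with $e\le\lambda u$. Components with $u_i=0$ are constantly equal to $\xi_i$. So for each $\varepsilon>0$ the errors of the iterates, and then those of the arguments, are eventually at most $e+\varepsilon u$. Every component is updated again, and (11) with $\varepsilon\to0$ gives $e\le|T|e+4\lambda\varphi$. Since $(I-|T|)^{-1}\ge0$, it follows that $e\le4\theta\lambda u$. Therefore $\lambda=0$. As $\xi$ was an arbitrary root in $X$, it is unique. □

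Estimate (10) resembles the Krawczyk–Moore interval test, for which the constant $1/4$ appears in Rall [13]. The proof never uses that the arguments of $J$ are renewed.

We turn to the converse. The first step shows that long delays are needed only to start a divergence, not to sustain it.

**Lemma 3.2** *Let $F$ be a polynomial map of degree $p\ge2$, and let $T(\eta)$ be irreducible for some $\eta\in\overline R$. If $R$ is unbounded, then some regulated schedule has unbounded iterates.*

**Proof:** Irreducibility is an open condition, so we may assume $\eta\in R$. The map $x\mapsto G(x,w,(w,\dots,w))$ is affine with matrix $T(w)$. By Lemma 1.5, if $R_k$ is unbounded and $T_{ik}(\eta)\ne0$, then $R_i$ is unbounded. Hence all $R_i$ are unbounded.

Call $(i,k)$ an edge if the polynomial $T_{ik}(\cdot)$ is not zero. The resulting graph is strongly connected. Since $p\ge2$, some edge $(i_0,k_0)$ has a nonconstant polynomial.

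Let $Z=Z_1\times\dots\times Z_n$, where each $Z_k$ consists of $p$ numbers with gaps at least $\lambda\ge1$. Let $P$ be a nonzero polynomial of degree at most $p-1$, and let $x^\alpha$ be one of its monomials of highest total degree. The coefficient of $x^\alpha$ equals a tensor divided difference of order $\alpha$ on $Z$, so its modulus is at most $(2/\lambda)^{|\alpha|}\max_Z|P|$. Consequently there is a $\gamma\in(0,1]$, independent of $Z$ and $\lambda$, with

$$\max_Z|T_{ik}|\ge\gamma\quad\text{for all edges},\qquad \max_Z|T_{i_0k_0}|\ge\gamma\lambda .\tag{12}$$

Let $\ell(i)$ be the length of a shortest path from $i$ to $i_0$. Put $v_i:=(\gamma/2)^{\ell(i)}$ and $\mu:=\min_iv_i$. Suppose that sets $Z_k$ of $p$ values of the $k$-th component have been computed, with gaps at least $tv_k$, where $t\ge2/(\gamma\mu^2)$. Then (12) holds with $\lambda=t\mu$.

For $i\ne i_0$ choose an edge $(i,k)$ with $\ell(k)=\ell(i)-1$; for $i=i_0$ take $k=k_0$. Choose $w\in Z$ maximizing $|T_{ik}|$. Compute $G_i(x,w,(w,\dots,w))$, where $x_k$ runs through $Z_k$ and the other components of $x$ equal those of $w$. The $p$ results have gaps at least

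$$\gamma tv_k=2tv_i\quad(i\ne i_0),\qquad \gamma t^2\mu^2\ge2t=2tv_{i_0}\quad(i=i_0).$$

Thus a round of $np$ steps reproduces our supposition with $2t$ in place of $t$.

By Lemma 1.5, a finite initial piece supplies the first sets $Z_k$. Each round updates all components, and each round after the first reads only results of its predecessor. This schedule is regulated, and its iterates are unbounded. □

The next lemma is the central estimate. It says that the nonlinear terms always widen the reachable set, whatever their signs.

**Lemma 3.3** *Let $F$ be quadratic. Put $\kappa:=2$ for the entrywise and $\kappa:=4$ for the ordinary Jacobian. If $R$ is bounded and has width $u$, then every $\eta$ in its hull satisfies*

$$|T(\eta)|\,u+\kappa^{-1}\Phi(u)\le u .\tag{13}$$

**Proof:** Write the hull as $\langle c,u/2\rangle$ and fix $i$. Choose $a$ with $|a|=u$ and $T_{ik}(\eta)a_k\ge0$ for all $k$. Let

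$$\sigma:=\max_{W,\,P}\,(M_c(W)Pa)_i ,$$

where the $w^l$ are vertices of the hull and $P$ is a diagonal matrix with entries in $\{0,1\}$. For a maximizing pair $W,P$ consider the vertices

$$x^\pm:=c\pm\tfrac12a,\qquad y^\pm:=x^\pm\mp Pa .$$

Since $y^+-c=-(y^--c)$ and $F$ is quadratic, $N_c(y^+)=N_c(y^-)$. Lemma 1.5 and (7) give

$$u_i\ge G_i(x^+,y^+,W)-G_i(x^-,y^-,W)=(T(c)a)_i+2\sigma .\tag{14}$$

Now $T(\eta)=T(c)+M_c(\eta,\dots,\eta)$. Since $M_c$ is affine and $\eta$ is a convex combination of vertices,

$$(|T(\eta)|u)_i=(T(\eta)a)_i\le(T(c)a)_i+\sigma .$$

Together with (14) this gives $u_i\ge(|T(\eta)|u)_i+\sigma$.

It remains to show $\sigma\ge\Phi_i(u)/\kappa$. Reflecting all $w^l$ at $c$ changes the sign of $M_c(W)$, and the hull has radius $u/2$. So by (4) there are vertices $W'$ and a vector $b$ with $|b|=u$ and

$$(M_c(W')b)_i=\tfrac12\Phi_i(u).$$

For the entrywise Jacobian we may take $b=a$, by Example 3, and obtain $\sigma\ge\Phi_i(u)/2$. For the ordinary Jacobian write $b=P'a-(I-P')a$ with a diagonal $0$–$1$ matrix $P'$. Using the reflection for the second term, we obtain $\Phi_i(u)/2\le2\sigma$. □

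**Theorem 3.4** *Let $F$ be quadratic and $\rho(|T|)<1$.*

*(i) Suppose that $J$ is entrywise and $h>2$, or that $J$ is ordinary and $h>4$. Then $R$ is unbounded. If $T$ is also irreducible, some regulated schedule has unbounded iterates.*

*(ii) The constant $2$ in (i) and the constant $1/4$ in Theorem 3.1 are best possible, already for $n=1$.*

**Proof:** (i) Keep $y=x(0)$ and $W=W_0$ and iterate in $x$. By (9) these iterates tend to $z$, so

$$z\in\overline R .\tag{15}$$

If $R$ is bounded, its width therefore satisfies $u\ge|\Delta|$. Lemma 3.3 with $\eta=x(0)$ gives $\Phi(u)\le\kappa(I-|T|)u$, and hence $h\le\kappa$. This proves the first assertion. The second follows from Lemma 3.2.

(ii) Let $F(x)=x+x^2/2-a$, $x(0)=0$ and $B\ge1$. Then $T=1-1/B$, $\Delta=a$ and $\Phi(u)=u^2/B$, so $h=|a|$.

First let $a<-1/4$ and $B=1$. Then $G(x,0,x)=a-x^2\le x+a+1/4$. So $R$ is unbounded, and Lemma 3.2 applies. Thus divergence is possible for every value $h>1/4$.

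Now let $0<a<2$ and $B=3$. We have $G=x-L/3$ with

$$L(x,y,w)=F(y)+F'(w)(x-y)=x-a+\tfrac12y^2+w(x-y).$$

For $y,w\in[0,a]$, the function $G$ increases in $x$, and $L(0,y,w)\le0\le L(a,y,w)$. Hence all iterates lie in $[0,a]$.

Let $\alpha$ and $\beta$ be their lower and upper limits under an admissible schedule. Both are values of $G$ on $[\alpha,\beta]^3$. By monotonicity in $x$, there are $y,w,y',w'\in[\alpha,\beta]$ with $L(\beta,y,w)\le0\le L(\alpha,y',w')$. Since $F'$ increases,

$$F(\alpha)+F'(\alpha)(\beta-\alpha)\le L(\beta,y,w)\le0\le L(\alpha,y',w')\le F(\alpha)+\tfrac12(\beta-\alpha)^2 .$$

As $F'(\alpha)\ge1$ and $\beta-\alpha<2$, this forces $\alpha=\beta$ and $F(\alpha)=0$. Thus convergence under all admissible schedules is possible for every value $0<h<2$. □

**Remark:** The converse depends on the decoupling. Take the same scalar equation with any $a>0$ and $B=1+a$, but allow only $w=y$. Then $L(0,y,y)=-a-y^2/2<0$, and all iterates stay in $[0,a]$, however large $h=a$ is.

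The same lemmas describe the domain of attraction of a given root.

**Corollary 3.5** *Let $F$ be quadratic and $J$ entrywise. Let $\xi$ be a root with $T(\xi)$ irreducible and $\rho(|T(\xi)|)<1$. Put*

$$K:=\{e\in\mathbb R^n:\ |T(\xi)|u+\Phi(u)\le u\ \text{ for some }u\ge|e|\}.\tag{16}$$

*Let $\Omega$ and $\Omega_{\rm reg}$ be the sets of initial vectors from which all admissible, respectively all regulated, schedules converge to $\xi$. Then*

$$\xi+\theta K\ \subset\ \Omega\ \subset\ \Omega_{\rm reg}\ \subset\ \xi+2K\qquad\text{for all }0<\theta<\tfrac25 .\tag{17}$$

**Proof:** By homogeneity, $x(0)\in\xi+\theta K$ means that there is a $u\ge|x(0)-\xi|$ with

$$\Phi(u)\le\theta\,(I-|T(\xi)|)\,u .\tag{18}$$

For arguments in $\langle\xi,\lambda u\rangle$, (7) and (8) give

$$|G(x,y,W)-\xi|\le|T(\xi)|\,|x-\xi|+\tfrac52\lambda^2\Phi(u).$$

If $\theta<2/5$, the box $\langle\xi,u\rangle$ is therefore invariant. With $e$ and $\lambda\le1$ as in the proof of Theorem 3.1, we obtain $e\le\frac52\theta\lambda^2u$, so $\lambda=0$.

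Conversely, let $x(0)\in\Omega_{\rm reg}$. Then $\xi\in\overline R$, and $R$ is bounded by Lemma 3.2. Its width satisfies $u\ge|x(0)-\xi|$, and Lemma 3.3 with $\eta=\xi$ gives (18) with $\theta=2$. □

This is a nonlinear counterpart of Theorem 1.3. By (5), only the absolute values of the entries of $T(\xi)$, $B^{-1}$ and $F''$ enter $K$. Their signs can change the domain of attraction by at most a factor 5, in any dimension.

For higher degree, the vertices of the hull no longer determine $F$. We need the following real form of a dimension-free inequality of Becker, Klein, Slote, Volberg and Zhang [4], and we include a short proof.

**Lemma 3.6** *Let each $Z_k\subset[-1,1]$ consist of $p+1$ points with gaps at least $\sigma>0$, and put $Z=Z_1\times\dots\times Z_n$. Every real polynomial $P$ of total degree at most $p$ satisfies*

$$\max_{[-3,3]^n}|P|\le C(p,\sigma)\max_Z|P| ,$$

*where $C(p,\sigma)$ does not depend on $n$.*

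**Proof:** Fix $x\in[-3,3]^n$. Let $\ell_{k,a}$, $a\in Z_k$, be the Lagrange weights for evaluation at $x_k$. They sum to 1 and have modulus at most $\Lambda:=(4/\sigma)^p$. Put

$$\psi(t):=\sum_{a\in Z}P(a)\prod_{k=1}^n\Big(\frac{1-t}{p+1}+t\,\ell_{k,a_k}\Big).$$

For each $k$ the new weights sum to 1 for all $t$, and each monomial of $P$ involves at most $p$ variables. So $\psi$ has degree at most $p$. For $0\le t\le(1+(p+1)\Lambda)^{-1}$ the weights are nonnegative, and hence $|\psi(t)|\le\max_Z|P|$. Finally $\psi(1)=P(x)$. The equivalence of norms on univariate polynomials of degree at most $p$ completes the proof. □

**Theorem 3.7** *For every $p\ge2$ there is a constant $c_p$, independent of $n$, with the following property. Let $F$ be a polynomial map of degree $p$, let $J$ be ordinary, $\rho(|T|)<1$ and*

$$T_{kk}\ge\tfrac12,\qquad k=1,\dots,n .\tag{19}$$

*If $h>c_p$, then $R$ is unbounded. If $T$ is also irreducible, some regulated schedule has unbounded iterates.*

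**Proof:** Suppose that $R$ is bounded, with width $u$. The proof of (15) applies unchanged, so $z\in\overline R$ and $u\ge|\Delta|$.

Write $N:=N_{x(0)}$ and fix $i$. In (9) take for $x$ the two vertices of the hull that maximize and minimize $(Tx)_i$. Pair one of them with $y\in\overline R$ and the other with $x(0)$, in either order. Since $N(x(0))=0$, Lemma 1.5 gives

$$|N(y)|\le(I-|T|)u\qquad\text{for all }y\in\overline R .\tag{20}$$

Next we find enough points in $\overline R_k$. Choose $b\in\overline R_k$ with $|b-z_k|\ge u_k/2$. Apply (9) repeatedly with $y=x(0)$ and $x_l=z_l$ for $l\ne k$. This shows

$$z_k+T_{kk}^{\,r}(b-z_k)\in\overline R_k,\qquad r=0,1,\dots$$

Because $1/2\le T_{kk}<1$, each interval $(4^{-j}/2,\,4^{-j}]$, $j=0,\dots,p-1$, contains a power of $T_{kk}$. Together with $z_k$, we obtain $p+1$ points of $\overline R_k$ with gaps at least $4^{-p}u_k$.

Apply Lemma 3.6 to $s\mapsto N_i(z+\operatorname{diag}(u)s)$; variables with $u_k=0$ do not occur in this polynomial. With $C:=C(p,4^{-p})$, (20) gives

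$$|N|\le C\,(I-|T|)u\qquad\text{on }\langle z,3u\rangle .$$

Let $x\in\langle z,u\rangle$ and $|a|,|a'|\le u$. Bernstein's inequality states that $|\psi'(0)|\le p\max_{[-1,1]}|\psi|$ for polynomials of degree at most $p$. Applying it in both variables of $(s,t)\mapsto N_i(x+sa+ta')$, we get

$$|B^{-1}F''(x)(a,a')|\le p^2C\,(I-|T|)u .$$

Integration along segments shows that the right side is a curvature bound on $\langle z,u\rangle$. Hence $h\le c_p:=p^2C$. The last assertion follows from Lemma 3.2. □

**Remark:** Condition (19) is a damping condition. If $\rho(|T|)<1$, replacing $B$ by $4B$ preserves this and achieves (19). It cannot simply be omitted. For $F(x)=x+Cx^2(x-1)^2$ with $C>0$, $B=1$ and $x(0)=1$, we have $R=\{0,1\}$, whereas $h\ge2C$.

Finally we show that the mesh independence familiar from Newton's method [1] can be lost. Consider $-\nabla\cdot((1+U)\nabla U)=f$ on $(0,1)^d$ with zero boundary values. Let $A$ be the usual $(2d+1)$-point matrix of $-\nabla^2$ with mesh width $\delta\le1/2$. With products of vectors taken componentwise, put

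$$F(x):=A\big(x+\tfrac12x^2\big)-f,\qquad 0\le f\le1,\qquad B:=\beta I,\quad\beta:=4d/\delta^2 .\tag{21}$$

Since $A^{-1}\ge0$, there is exactly one root $\xi\ge0$. Let $\nu$ be the positive eigenvector of $A$, normalized by $\sum_i\nu_i=1$.

**Corollary 3.8** *For (21), with the ordinary or the entrywise Jacobian, the following hold.*

*(i) If $0\le x(0)\le1/2$, Newton's method converges to $\xi$. So does every admissible asynchronous iteration with the operator $g(x):=x-B^{-1}F(x)$.*

*(ii) If $\|x(0)-\xi\|_\infty<\delta^2/(10d)$, the method (6) converges to $\xi$ under every admissible schedule.*

*(iii) If $0\le x(0)\le1/2$ and $\nu^t|x(0)-\xi|>2\pi^2\delta^2$, the method (6) has unbounded iterates under some regulated schedule.*

**Proof:** Let $\psi$ be the grid function $s_1(1-s_1)/2$, where $s_1$ is the first space coordinate. Then $0\le\psi\le1/8$ and $A\psi\ge1$, and $A$ has nonnegative row sums. In particular $\xi\le1/8$. For $0\le x\le1$ the matrix $T(x)$ is nonnegative and irreducible. Since

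$$I-T(\xi)=\beta^{-1}A\operatorname{diag}(1+\xi)$$

is a regular M-matrix, $\rho(|T(\xi)|)<1$.

(i) The matrix $A$ cancels from Newton's method, which becomes Heron's square root iteration for each $1+x_i$. For the second statement, define $\bar x\in[1/2,1]^n$ by $\bar x+\bar x^2/2=5/8+\psi$. The map $g$ is isotone on $[0,\bar x]$, with $g(0)\ge0$ and $g(\bar x)\le\bar x$. So the boxes $[g^r(0),g^r(\bar x)]$ are nested, each is mapped into the next, and they shrink to $\xi$. As in [5], an admissible iteration eventually stays in each of them.

(ii) It suffices to treat the entrywise Jacobian, whose schedules include those of the ordinary one. By (5), $\Phi(u)=\beta^{-1}|A|u^2$, and the inequality in (16) reads

$$|A|\,u^2\le A\big((1+\xi)u\big).\tag{22}$$

Take $r:=\delta^2/(4d)$ and $u:=2r(1+8\psi)/(1+\xi)$. Then $r\le u\le4r$. The left side of (22) is at most $16\beta r^2=16r$, and the right side is at least $16r$. Hence $K\supset[-r,r]^n$, and (17) gives the assertion.

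(iii) We have $A\nu=\mu\nu$ with

$$\mu=\beta\sin^2(\pi\delta/2)\le\min\{d\pi^2,\ \beta/2\},$$

and $|A|=\beta I-A$. Multiplying (22) by $\nu^t$ and using Jensen's inequality, we obtain

$$\tfrac12\beta\,(\nu^tu)^2\le(\beta-\mu)\,\nu^tu^2\le2\mu\,\nu^tu .$$

Thus $\nu^t|e|\le\pi^2\delta^2$ for all $e\in K$.

By (i), $\xi\in\overline R$. If $R$ were bounded for the entrywise Jacobian, Lemma 3.3 would give $x(0)\in\xi+2K$, contrary to the hypothesis. The ordinary Jacobian has the same reachable set, because $B$ is diagonal and $\partial_kF_i$ depends only on $x_k$. In both cases Lemma 3.2 with $\eta=\xi$ completes the proof. □

**Remark:** Our divergence results concern the worst schedule, as does Theorem 1.3; they make no claim about typical schedules. We do not know whether the constant 4 in Theorem 3.4 is best possible, and we have not tried to minimize $c_p$.

## References

[1] E.L. Allgower, K. Böhmer, F.A. Potra, and W.C. Rheinboldt. *A mesh-independence principle for operator equations and their discretizations.* SIAM J. Numer. Anal., 23: 160-169. 1986.

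[2] Z.Z. Bai, D.R. Wang, and D.J. Evans. *Models of asynchronous parallel nonlinear multisplitting relaxed iterations.* J. Comput. Math., 13(4): 369-386. 1995.

[3] G.M. Baudet. *Asynchronous iterative methods for multiprocessors.* J. Assoc. Comput. Mach., 25(2): 226-244. 1978.

[4] L. Becker, O. Klein, J. Slote, A. Volberg, and H. Zhang. *Dimension-free discretizations of the uniform norm by small product sets.* arXiv:2310.07926.

[5] D.P. Bertsekas. *Distributed asynchronous computation of fixed points.* Math. Programming, 27: 107-120. 1983.

[6] F. Chaouqui, E. Chow, and D.B. Szyld. *Asynchronous domain decomposition methods for nonlinear PDEs.* Electron. Trans. Numer. Anal., 58: 22-42. 2023.

[7] D. Chazan and W. Miranker. *Chaotic relaxation.* Linear Algebra Appl., 2: 199-222. 1969.

[8] J.E. Dennis, Jr. *On the Kantorovich hypothesis for Newton's method.* SIAM J. Numer. Anal., 6: 493-507. 1969.

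[9] M.N. El Tarazi. *Some convergence results for asynchronous algorithms.* Numer. Math., 39: 325-340. 1982.

[10] A. Frommer and D.B. Szyld. *On asynchronous iterations.* J. Comput. Appl. Math., 123: 201-216. 2000.

[11] J.M. Ortega and W.C. Rheinboldt. *Iterative solution of nonlinear equations in several variables.* Academic Press. 1970.

[12] M. Pott. *On asynchronous Newton-iterative methods.* Sonderforschungsbereich 343, Universität Bielefeld.

[13] L.B. Rall. *A comparison of the existence theorems of Kantorovich and Moore.* SIAM J. Numer. Anal., 17: 148-161. 1980.

[14] A.H. Sherman. *On Newton-iterative methods for the solution of systems of nonlinear equations.* SIAM J. Numer. Anal., 15(4): 755-771. 1978.

[15] A. Üresin and M. Dubois. *Parallel asynchronous algorithms for discrete data.* J. Assoc. Comput. Mach., 37(3): 588-606. 1990.
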